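# Fast Generalization Bounds for Learning Kernels with Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel used by ridge regression can be learned from the sample as a non-negative combination of $p$ base kernels. For $L_2$ regularization and orthogonal base kernels, Cortes, Mohri and Rostamizadeh showed that this adds a term $O(\sqrt{p/m})$ to the generalization bound. This paper reduces that term to $O(p/m)$, for arbitrary base kernels and any compact convex set of weights, including $L_1$ regularization. The rest of the bound is, up to a universal constant, the effective dimension bound that would hold had the learned kernel been fixed in advance. For $L_2$ regularization we also remove the additive term, at the price of a logarithmic factor on the effective dimension. The proofs express the ridge smoother as a mixture of matrices that do not depend on the kernel weights. We show that the term $p/m$ is necessary with $L_1$ regularization and that our worst-case bound for $L_2$ regularization is optimal.

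## 1 Introduction

The accuracy of a kernel method depends on its kernel, and a common way of choosing one is to learn a non-negative combination of $p$ base kernels together with the predictor (Lanckriet et al., 2004). The same $m$ examples then serve two purposes, and one would like to know how much additional overfitting this causes.

Cortes, Mohri and Rostamizadeh (2009) studied this question for kernel ridge regression (KRR) with an $L_2$ constraint on the weights, an algorithm they call LKRR. Assume that the residuals are bounded by $M$ and that the base kernels are orthogonal. Their Theorem 3, proved by stability, bounds the true error of the returned hypothesis by its empirical error:
$$R(h)\le \widehat R(h)+O\big(1/\sqrt m+\sqrt{p/m}\big).$$
The hidden constants depend on $M$, the radius $\Lambda$ of the constraint, the ridge parameter $\lambda_0$, and a bound $\kappa$ on the combined kernels. We write $N=\kappa/\lambda_0$.

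Later work improved on this in three ways. First, Cortes et al. (2010) and Kloft et al. (2011) gave Rademacher complexity bounds for arbitrary base kernels, sharpening those of Srebro and Ben-David (2006). For labels of order $M$, these yield a complexity term $M^2\sqrt{N/m}$ with $L_2$ regularization, and a further factor $\sqrt{\log p}$ with $L_1$ regularization. (Their factor $p^{1/4}$ for $L_2$ is contained in $\sqrt\kappa$.)

Second, faster rates for the excess risk are known under distributional assumptions. Kloft and Blanchard (2011) assume uncorrelated kernels. Suzuki (2011) assumes a well-specified model, incoherent kernels, and spectral and embedding conditions, and his bound includes a term $p\log(p)/m$.

Third, the stability method itself has been made optimal: a $\beta$-stable algorithm has complexity term $O(\beta\log\frac1\delta)$ (Bousquet et al., 2020; Nguyen-Cung & Nguyen, 2026). Strong convexity of mixed norms (Kakade et al., 2012) is the standard route to $\beta=O(M^2N/m)$, the stability of KRR with a fixed kernel. This leads to a term $M^2N\log(1/\delta)/m$, as does the analysis of regularized objectives by Sridharan et al. (2008). It does not cover $L_1$ regularization, and it ignores the spectrum of the kernel.

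We prove that, for arbitrary base kernels and any compact convex set of weights,
$$R(h)\le \widehat R(h)+M\sqrt{\frac{2\widehat R(h)\log\frac3\delta}{m}}+CM^2\,\frac{\hat d+p+\log\frac3\delta}{m}.$$
Here $C$ is a universal constant and $\hat d=\operatorname{Tr}[\mathbf K(\mathbf K+\lambda_0m\mathbf I)^{-1}]$ is the effective dimension of the *learned* kernel matrix $\mathbf K$. The effective dimension is the usual measure of complexity for KRR with a fixed kernel (Zhang, 2005; Caponnetto & De Vito, 2007). It is computed from the sample, is at most $N$, and is often far smaller. For example, suppose that $\kappa=1$, that $\lambda_0=1/m$, and that the $j$th eigenvalue of $\mathbf K/m$ is at most $j^{-2}$. The bounds in terms of $N$ are then vacuous, while ours is $O(M^2(1/\sqrt m+p/m))$.

For $L_2$ regularization, we show that $\hat d+p$ can also be replaced by
$$d\,\log\big(e+\min\{p/d,\ N/d,\ \Lambda\}\big),$$
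where $d$ is $\hat d$ plus the expected effective dimension of the learned kernel on fresh inputs. This quantity is $O(N)$ for every $p$. Thus, even in the worst case, the product $N\log\frac1\delta$ given by stability becomes a sum. Neither result needs any assumption on the distribution beyond the bound on the residuals.

Sections 2 and 3 set up the problem and describe its solution. Section 4 proves the generalization bounds, with three computations deferred to the appendix. Section 5 gives lower bounds.

## 2 Optimization Problem

Let $S=(z_1,\dots,z_m)$, $z_i=(x_i,y_i)$, be an i.i.d. sample from a distribution on a set $Z\subseteq X\times\mathbb R$. We write $R(h)=\mathbb E(h(x)-y)^2$, and $\widehat R(h)$ for the corresponding average over $S$. For a function $u$ on $X$, the bold letter $\mathbf u$ denotes the vector $(u(x_i))_{i\le m}$.

The base kernels $K_1,\dots,K_p$ are bounded, measurable and positive semidefinite (PSD), with separable reproducing kernel Hilbert spaces $\mathbb H_k$ and Gram matrices $\mathbf K_k$. Let $\mathcal M\subset\mathbb R_+^p$ be non-empty, compact and convex. Fix $\lambda_0>0$ and set
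$$K_\mu=\sum_k\mu_kK_k,\qquad \lambda=\lambda_0m,\qquad \kappa=\sup_{x\in X,\,\mu\in\mathcal M}K_\mu(x,x),\qquad N=\kappa/\lambda_0 .$$
LKRR solves
$$\min_{\mu\in\mathcal M}\ \min_h\ \widehat R(h)+\lambda_0\|h\|_{K_\mu}^2
=\lambda_0\min_{\mu\in\mathcal M}\max_{\boldsymbol\alpha}\ \big(2\boldsymbol\alpha^\top\mathbf y-\boldsymbol\alpha^\top(\mathbf K_\mu+\lambda\mathbf I)\boldsymbol\alpha\big).\tag{1}$$
We denote its output by $(h,\hat\mu)$. For $\mu_0\ge0$ and $\Lambda>0$, $L_q$ regularization corresponds to
$$\mathcal M_q=\{\mu_0+a:\ a\ge0,\ \|a\|_q\le\Lambda\}.$$
The restriction $a\ge0$ loses nothing, since increasing a weight cannot increase the objective. Let $\Lambda_0=\Lambda/\min_k\mu_{0k}\in(0,\infty]$. The setting of Cortes et al. (2009) is $q=2$ with $\Lambda_0=\Lambda$.

A function $h'$ is *$M$-bounded* if $|h'(x)-y|\le M$ on $Z$. As in that work, we assume throughout that the hypothesis returned by LKRR is $M$-bounded. If $|y|\le Y$, this always holds with $M=Y(1+\sqrt N)$.

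It is convenient to work with pairs $\theta=(f,\mu)$, where $\mu\in\mathcal M$ and $f_k=\mu_kg_k$ for some $g_k\in\mathbb H_k$. Define
$$h_\theta=\sum_kf_k,\qquad \Omega(\theta)=\sum_k\frac{\|f_k\|^2}{\mu_k}=\sum_k\mu_k\|g_k\|^2,$$
with $0/0=0$. The function $\Omega$ is jointly convex in $(f,\mu)$, and $\|h'\|^2_{K_\mu}$ is its minimum over the decompositions $h'=\sum_kf_k$ (Aronszajn, 1950). Thus LKRR returns a minimizer $\hat\theta$ of $\widehat F(\theta)=\widehat R(h_\theta)+\lambda_0\Omega(\theta)$. Let $F(\theta)=R(h_\theta)+\lambda_0\Omega(\theta)$, and let $\Theta$ be the convex set of pairs for which $h_\theta$ is $M$-bounded.

For a PSD matrix $\mathbf A$, let $\mathbf H(\mathbf A)=\mathbf A(\mathbf A+\mathbf I)^{-1}$.

**Definition 1.** *For a finite sequence of points $T$, the effective dimension of $K_\mu$ on $T$ is $d_T(\mu)=\operatorname{Tr}\mathbf H(\mathbf K_\mu(T)/\lambda)$, where $\mathbf K_\mu(T)$ is the Gram matrix on $T$. We set $\bar d(\mu)=\mathbb E\,d_{S'}(\mu)$, where $S'$ is an independent copy of $S$, and*
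$$\hat d=d_S(\hat\mu),\qquad \bar d=\bar d(\hat\mu).$$

The map $\mathbf A\mapsto\operatorname{Tr}\mathbf H(\mathbf A)$ is monotone and at most $\operatorname{Tr}\mathbf A$, so $\hat d,\bar d\le N$. It is subadditive because $\operatorname{Tr}[\mathbf A(\mathbf A+\mathbf A'+\mathbf I)^{-1}]\le\operatorname{Tr}\mathbf H(\mathbf A)$. For an orthogonal projection $\mathbf Q$, the matrices $\mathbf{QAQ}$ and $\mathbf A^{1/2}\mathbf Q\mathbf A^{1/2}$ have the same eigenvalues. These facts give, for the concatenation $T=(S,S')$,
$$\operatorname{Tr}\mathbf H(\mathbf{QAQ})\le\operatorname{Tr}\mathbf H(\mathbf A),\qquad \max(d_S,d_{S'})\le d_T\le d_S+d_{S'}.\tag{2}$$
We will also use two forms of the optimal value of ridge regression:
$$\mathbf z^\top\mathbf H(\mathbf C\mathbf C^\top)\mathbf z=\max_{\mathbf c}\ 2\mathbf z^\top\mathbf{Cc}-\|\mathbf{Cc}\|^2-\|\mathbf c\|^2,\tag{3}$$
$$\mathbf z^\top\mathbf H(\mathbf K_\mu/\lambda)\mathbf z=\max_{w}\ 2\mathbf z^\top\mathbf w-\|\mathbf w\|^2-\lambda\|w\|^2_{K_\mu}.\tag{4}$$

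## 3 Form of the Solution

We compare $\hat\theta$ with the solution of the population problem.

**Theorem 1.** *There are a minimizer $\theta^*=(f^*,\mu^*)$ of $F$ over $\Theta$ and functions $g_k^*\in\mathbb H_k$ with the following properties. First, $f_k^*=\mu_k^*g_k^*$. Second, with $v_k=\|g_k^*\|^2$,*
$$\Delta(\mu):=(\mu^*-\mu)^\top v\ge0\quad\text{for all }\mu\in\mathcal M .$$
*Third, let $h^*=h_{\theta^*}$, $u_\theta=h_\theta-h^*$ and*
$$B(\theta)=\sum_k\mu_k\|g_k-g_k^*\|^2+\Delta(\mu).$$
*Then the quantity $\Gamma=[R(h)-\widehat R(h)]-[R(h^*)-\widehat R(h^*)]$ satisfies*
$$\Gamma\ \ge\ F(\hat\theta)-F(\theta^*)+\tfrac1m\|\mathbf u_{\hat\theta}\|^2\ \ge\ \mathbb E_x\,u_{\hat\theta}(x)^2+\lambda_0B(\hat\theta)+\tfrac1m\|\mathbf u_{\hat\theta}\|^2.\tag{5}$$

*Proof.* Kernels whose weight vanishes on all of $\mathcal M$ can be discarded, with $g_k^*=0$. We may thus assume that $\mathcal M$ contains a positive vector. Set $\Omega(f,\mu)=\infty$ when $f_k\ne0=\mu_k$ for some $k$.

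On $\mathbb H=\bigoplus_k\mathbb H_k$, the function $\bar\Omega(f)=\min_{\mu\in\mathcal M}\Omega(f,\mu)$ is convex and lies between two positive multiples of $\|f\|^2$. It is therefore continuous and coercive. The set $\mathcal B$ of those $f$ for which $\sum_kf_k$ is $M$-bounded is closed, convex and non-empty, and $R$ is a continuous convex quadratic function of $f$. Hence $R+\lambda_0\bar\Omega$ has a minimizer $f^*$ over $\mathcal B$. By the sum rule for subdifferentials, there is $2g^*\in\partial\bar\Omega(f^*)$ with
$$\langle\nabla R(f^*)+2\lambda_0g^*,\,f-f^*\rangle\ge0\quad\text{for all }f\in\mathcal B.\tag{6}$$
Let $\mu^*$ attain $\bar\Omega(f^*)$. For every pair $\theta$,
$$\Omega(\theta)-2\langle f,g^*\rangle=\sum_k\mu_k\|g_k-g_k^*\|^2-\mu^\top v .$$
By the subgradient inequality, $\theta^*$ minimizes the left-hand side over all pairs. In view of the right-hand side, $f_k^*=\mu_k^*g_k^*$ and $\mu^*$ maximizes $\mu^\top v$ over $\mathcal M$. It follows that
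$$\Omega(\theta)-\Omega(\theta^*)-2\langle f-f^*,g^*\rangle=B(\theta).$$
Expanding $R$ around $f^*$ and using (6) gives $F(\theta)-F(\theta^*)\ge\mathbb E_xu_\theta(x)^2+\lambda_0B(\theta)$ on $\Theta$. This is the second inequality of (5).

For the first, the optimality of $\hat\theta$ and the convexity of $\Omega$ give, for $s\in(0,1)$,
$$\widehat F(\hat\theta)\le\widehat F((1-s)\hat\theta+s\theta^*)\le(1-s)\widehat F(\hat\theta)+s\widehat F(\theta^*)-\tfrac{s(1-s)}m\|\mathbf u_{\hat\theta}\|^2 .$$
Rearranging, dividing by $s$ and letting $s\to0$ yields $\widehat F(\theta^*)-\widehat F(\hat\theta)\ge\|\mathbf u_{\hat\theta}\|^2/m$. It remains to note that $\Gamma=[F(\hat\theta)-F(\theta^*)]+[\widehat F(\theta^*)-\widehat F(\hat\theta)]$. □

## 4 Localized Analysis

The hypothesis $h^*$ does not depend on the sample, so our task is to bound $\Gamma$. We first bound a quadratic form in random signs, uniformly over the weights. We then use it to control a Rademacher process penalized by the right-hand side of (5), and conclude by symmetrization.

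Throughout, $\boldsymbol\sigma$ is uniform on $\{-1,1\}^m$. If $0\preceq\mathbf G\preceq\mathbf I$ and $\boldsymbol\zeta$ is a standard Gaussian vector, then
$$\mathbb E\,e^{\boldsymbol\sigma^\top\mathbf G\boldsymbol\sigma/4}=\mathbb E\,e^{\boldsymbol\zeta^\top\mathbf G^{1/2}\boldsymbol\sigma/\sqrt2}\le\mathbb E\,e^{\boldsymbol\zeta^\top\mathbf G\boldsymbol\zeta/4}=\det(\mathbf I-\mathbf G/2)^{-1/2}\le e^{\operatorname{Tr}\mathbf G/2}.\tag{7}$$

### 4.1 Bound on $\boldsymbol\sigma^\top\mathbf H_\mu\boldsymbol\sigma$

Let $\mathbf A_1,\dots,\mathbf A_p$ be arbitrary PSD matrices of the same size. For $\mu\in\mathbb R_+^p$, write
$$\mathbf A_\mu=\sum_k\mu_k\mathbf A_k,\qquad \mathbf H_\mu=\mathbf H(\mathbf A_\mu),\qquad \tau_k(\mu)=\mu_k\operatorname{Tr}[\mathbf A_k(\mathbf A_\mu+\mathbf I)^{-1}],$$
so that $\sum_k\tau_k(\mu)=\operatorname{Tr}\mathbf H_\mu$. For $n\in\mathbb N^p$, let $|n|=\sum_kn_k$.

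For $p=1$ the matrices $\mathbf H_\mu$ are ordered and commute, and uniform bounds are classical (Kneip, 1994; Bellec & Yang, 2020). For general $p$, we start from the known representation of a ridge smoother as the mean of a projection drawn from a determinantal point process (Dereziński et al., 2020, Lemma 5). Conditioning on the number of vectors drawn from each kernel eliminates the weights.

**Lemma 1.** *There are a finite set $\mathcal N\subset\mathbb N^p$ containing $0$ and matrices $0\preceq\mathbf G_n\preceq\mathbf I$ with $\operatorname{Tr}\mathbf G_n=|n|$, $n\in\mathcal N$, such that the following holds. For every $\mu\in\mathbb R^p_+$, there is a distribution $P_\mu$ on $\mathcal N$ with*
$$\mathbf H_\mu=\sum_nP_\mu(n)\mathbf G_n,\qquad \sum_nP_\mu(n)\,n_k=\tau_k(\mu),\qquad P_\mu(n)\le\prod_k\frac{\tau_k(\mu)^{n_k}}{n_k!}.$$

*Proof.* Write $\mathbf A_k=\sum_{j\in I_k}\boldsymbol\phi_j\boldsymbol\phi_j^\top$ with disjoint finite index sets $I_k$. For a set of indices $J$, let $n(J)=(|J\cap I_k|)_k$. Let $D_J$ be the Gram determinant of $(\boldsymbol\phi_j)_{j\in J}$, with $D_\emptyset=1$, and let $\boldsymbol\Pi_J$ be the orthogonal projection on their span. Define $\mathcal N=\{n(J):D_J>0\}$ and
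$$\mathbf G_n=\sum_{J:\,n(J)=n}D_J\boldsymbol\Pi_J\Big/\sum_{J:\,n(J)=n}D_J .$$
This is an average of projections of rank $|n|$.

Fix $\mu$. Let $\boldsymbol\Phi$ have columns $\sqrt{\mu_k}\boldsymbol\phi_j$, $j\in I_k$, $k\le p$, and let $\mathbf L=\boldsymbol\Phi^\top\boldsymbol\Phi$. The principal minors $\det\mathbf L_J=D_J\prod_k\mu_k^{n_k(J)}$ sum to $\det(\mathbf I+\mathbf L)=\det(\mathbf I+\mathbf A_\mu)$. Draw $J$ with probability proportional to $\det\mathbf L_J$, and let $P_\mu$ be the law of $n(J)$. The conditional mean of $\boldsymbol\Pi_J$ given $n(J)=n$ is then $\mathbf G_n$.

Appending a column $\mathbf z$ to $\boldsymbol\Phi$ and summing the minors again gives
$$\det(\mathbf I+\mathbf A_\mu+\mathbf{zz}^\top)=\sum_J\det\mathbf L_J\,\big(1+\mathbf z^\top(\mathbf I-\boldsymbol\Pi_J)\mathbf z\big).$$
The left-hand side equals $\det(\mathbf I+\mathbf A_\mu)\,(1+\mathbf z^\top(\mathbf I-\mathbf H_\mu)\mathbf z)$. Thus $\mathbb E\boldsymbol\Pi_J=\mathbf H_\mu$, which is the first claim.

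The inclusion probabilities of this process are $\Pr[J\supseteq J_0]=\det\boldsymbol\Sigma_{J_0}$, where $\boldsymbol\Sigma=\mathbf L(\mathbf I+\mathbf L)^{-1}$ (Kulesza & Taskar, 2012, Theorem 2.2). Since $\boldsymbol\Sigma=\boldsymbol\Phi^\top(\mathbf I+\mathbf A_\mu)^{-1}\boldsymbol\Phi$, we have $\sum_{j\in I_k}\Sigma_{jj}=\tau_k(\mu)$, which is the second claim. By Hadamard's inequality, $\Pr[J=J_0]\le\prod_{j\in J_0}\Sigma_{jj}$. Summing over the sets $J_0$ with $n(J_0)=n$ gives the third. □

**Proposition 1.** *For every probability vector $b\in\mathbb R^p$, there is a function $\xi(\boldsymbol\sigma)\ge0$ with $\mathbb Ee^\xi\le4$ such that, for all $\mu\in\mathbb R_+^p$,*
$$\tfrac14\boldsymbol\sigma^\top\mathbf H_\mu\boldsymbol\sigma\le3d+d\min\big\{\log(1+p/d),\ \mathrm{KL}(\tau(\mu)/d\,\|\,b)\big\}+\xi .$$
*Here $d=\operatorname{Tr}\mathbf H_\mu$, $\mathrm{KL}$ is the relative entropy, and the middle term is zero if $d=0$. In particular, $\frac14\boldsymbol\sigma^\top\mathbf H_\mu\boldsymbol\sigma\le3d+p+\xi$.*

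*Proof.* Consider two measures on $\mathbb N^p$, each of total mass $2$:
$$W_1(n)=2^{-|n|}\binom{|n|+p-1}{|n|}^{-1},\qquad W_2(n)=2^{-|n|}\,|n|!\prod_k\frac{b_k^{n_k}}{n_k!}.$$
Let
$$\xi=\log\sum_{n\in\mathcal N}\big(W_1(n)+W_2(n)\big)\,e^{\boldsymbol\sigma^\top\mathbf G_n\boldsymbol\sigma/4-|n|/2}.$$
The term $n=0$ shows that $\xi\ge0$, and (7) shows that $\mathbb Ee^\xi\le4$.

We may assume $d>0$. We use the change of measure familiar from PAC-Bayesian bounds (Catoni, 2007). By Jensen's inequality and Lemma 1, for $i=1,2$,
$$\tfrac14\boldsymbol\sigma^\top\mathbf H_\mu\boldsymbol\sigma\le\frac d2+\xi+\mathbb E_{n\sim P_\mu}\log\frac{P_\mu(n)}{W_i(n)} .$$
For $i=1$, we use $P_\mu\le1$, the bound $\binom{j+p-1}{j}\le e^j(1+p/j)^j$, and the concavity of $j\mapsto j\log(1+p/j)$. The last term is then at most $d(1+\log2)+d\log(1+p/d)$.

For $i=2$, we may assume that the relative entropy is finite. Lemma 1 and $d^j/j!\le e^d$ give
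$$\frac{P_\mu(n)}{W_2(n)}\le2^{|n|}e^d\prod_k\Big(\frac{\tau_k(\mu)}{d\,b_k}\Big)^{n_k}.$$
The last term is then at most $d(1+\log2)+d\,\mathrm{KL}(\tau(\mu)/d\,\|\,b)$. □

On $\mathcal M_q$ with $1<q<\infty$, the vector $b$ can be chosen so that the relative entropy is bounded independently of $p$. Let $r=q/(q-1)$ and
$$\psi(d)=d\,\min\big\{\log(e+p/d),\ r\log(e+N/d),\ \log(e+\Lambda_0)\big\},\qquad\psi(0)=0.\tag{8}$$
The function $\psi$ is concave and non-decreasing, hence subadditive, and $\psi(d)\ge d$. The next proposition is proved in Appendix A.

**Proposition 2.** *Let $1<q<\infty$, fix $S$, and take $\mathbf A_k=\mathbf K_k/\lambda$. There is a function $\xi(\boldsymbol\sigma)\ge0$ with $\mathbb Ee^\xi\le8$ such that, for all $\nu\in\mathcal M_q$,*
$$\boldsymbol\sigma^\top\mathbf H_\nu\boldsymbol\sigma\le20\,\psi(d_S(\nu))+4\xi .$$

### 4.2 Bound on $\boldsymbol\sigma^\top\mathbf u_\theta$

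From now on $\mathbf A_k=\mathbf K_k/\lambda$. The difference $u_\theta$ splits into a change of the functions $g_k$ and a change of the weights:
$$u_\theta=\sum_k\mu_k(g_k-g_k^*)+\sum_k(\mu_k-\mu_k^*)g_k^* .\tag{9}$$
The first sum has squared $K_\mu$-norm at most $B(\theta)$. The second lies in a fixed space of dimension at most $p$. For $q>1$, a change of the weights can also be controlled through the curvature of $\mathcal M_q$, by the following lemma proved in Appendix B.

**Lemma 2.** *If $\mathcal M=\mathcal M_q$ with $1<q<\infty$, then for all $\mu,\mu'\in\mathcal M$,*
$$\sum_k\frac{(\mu_k-\mu_k')^2}{\mu_k+\mu_k'}\,v_k\le3r\big(\Delta(\mu)+\Delta(\mu')\big).$$

We treat two cases in parallel, each with a constant $\gamma$ and a concave non-decreasing function $\varphi$. No attempt is made to optimize the constants.

- **Case (a):** $\mathcal M$ is arbitrary, $\gamma=96$ and $\varphi(d)=d+p$.
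- **Case (b):** $\mathcal M=\mathcal M_q$ with $1<q<\infty$, $\gamma=24000\,r$ and $\varphi(d)=\psi(d)+1$.

Let $\mathcal E_S(\theta)=\|\mathbf u_\theta\|^2+\frac\lambda2B(\theta)$.

**Proposition 3.** *In either case, for every fixed $S$, there is a function $\xi(\boldsymbol\sigma)$ with $\mathbb Ee^\xi\le10$ such that, for all $\theta=(f,\mu)\in\Theta$,*
$$4\boldsymbol\sigma^\top\mathbf u_\theta-\mathcal E_S(\theta)\le\gamma\big(\varphi(d_S(\mu))+\xi\big).$$

*Proof. Case (a).* Let $\boldsymbol\Pi$ be the projection on the span of $\mathbf g_1^*,\dots,\mathbf g_p^*$, and let $\mathbf Q=\mathbf I-\boldsymbol\Pi$. The vector of values of the first sum in (9) can be written as $\mathbf A_\mu^{1/2}\mathbf c$ with $\|\mathbf c\|^2\le\lambda B(\theta)$. Thus $\mathbf{Qu}_\theta=\mathbf Q\mathbf A_\mu^{1/2}\mathbf c$ and
$$2\mathcal E_S(\theta)\ge\|\boldsymbol\Pi\mathbf u_\theta\|^2+\|\mathbf Q\mathbf A_\mu^{1/2}\mathbf c\|^2+\|\mathbf c\|^2 .$$
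Maximizing over $\boldsymbol\Pi\mathbf u_\theta$, and over $\mathbf c$ using (3) with $\mathbf z=4\boldsymbol\sigma$, gives
$$4\boldsymbol\sigma^\top\mathbf u_\theta-\mathcal E_S(\theta)\le8\boldsymbol\sigma^\top\boldsymbol\Pi\boldsymbol\sigma+8\boldsymbol\sigma^\top\mathbf H(\mathbf Q\mathbf A_\mu\mathbf Q)\boldsymbol\sigma .$$
By (7), $\boldsymbol\sigma^\top\boldsymbol\Pi\boldsymbol\sigma=2p+4\xi_1$ with $\mathbb Ee^{\xi_1}\le1$. Now apply Proposition 1 to the matrices $\mathbf Q\mathbf A_k\mathbf Q$ and use (2). The second quadratic form is at most $12d_S(\mu)+4p+4\xi_2$, with $\xi_2\ge0$ and $\mathbb Ee^{\xi_2}\le4$. The claim follows with $\xi=\max(\xi_1,\xi_2)$.

*Case (b).* A direct comparison of $\theta$ with $\theta^*$ would bring in the effective dimension of $K_{\mu^*}$. We instead compare $\theta$ with a reference point whose effective dimension is under control.

For each integer $j\ge1$, let $\Theta_j=\{\theta\in\Theta:\psi(d_S(\mu))\le j\}$. If this set is non-empty, choose $\theta_j\in\Theta_j$ with $\mathcal E_S(\theta_j)\le\inf_{\Theta_j}\mathcal E_S+1$, and let $\boldsymbol\Pi_j$ be the projection on the span of $\mathbf u_{\theta_j}$. These choices do not depend on $\boldsymbol\sigma$.

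Given $\theta$, let $j=\lfloor\psi(d_S(\mu))\rfloor+1$ and $\theta'=(f',\mu')=\theta_j$. Set $E=\mathcal E_S(\theta)+1$, so that $\mathcal E_S(\theta')\le E$. Let $\nu=(\mu+\mu')/2$ and
$$w=u_\theta-u_{\theta'}=\sum_k\big[\mu_k(g_k-g_k^*)-\mu_k'(g_k'-g_k^*)+(\mu_k-\mu_k')g_k^*\big].$$
This decomposition and Lemma 2 give
$$\|w\|^2_{K_\nu}\le6\sum_k\Big[\mu_k\|g_k-g_k^*\|^2+\mu_k'\|g_k'-g_k^*\|^2+\frac{(\mu_k-\mu_k')^2}{\mu_k+\mu_k'}v_k\Big]\le18r\big(B(\theta)+B(\theta')\big).$$
Hence $\|\mathbf w\|^2+\lambda\|w\|^2_{K_\nu}\le36r(\mathcal E_S(\theta)+\mathcal E_S(\theta'))\le72rE$. By (4) with $\mathbf z=288r\boldsymbol\sigma$, and since $\|\mathbf u_{\theta'}\|^2\le E$,
$$4\boldsymbol\sigma^\top\mathbf w-\tfrac E2\le576r\,\boldsymbol\sigma^\top\mathbf H_\nu\boldsymbol\sigma,\qquad 4\boldsymbol\sigma^\top\mathbf u_{\theta'}-\tfrac E2\le8\boldsymbol\sigma^\top\boldsymbol\Pi_j\boldsymbol\sigma .\tag{10}$$

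Monotonicity and subadditivity give $\psi(d_S(\nu))\le\psi(d_S(\mu))+\psi(d_S(\mu'))\le2j$. By Proposition 2, $\boldsymbol\sigma^\top\mathbf H_\nu\boldsymbol\sigma\le40j+4\xi_1$, with $\xi_1\ge0$ and $\mathbb Ee^{\xi_1}\le8$.

Next let $\xi_2=\log\sum_l2^{-l}e^{\boldsymbol\sigma^\top\boldsymbol\Pi_l\boldsymbol\sigma/4}$, where the sum runs over the $l$ with $\Theta_l\neq\emptyset$. Then $\mathbb Ee^{\xi_2}\le2$ by (7), and $\boldsymbol\sigma^\top\boldsymbol\Pi_j\boldsymbol\sigma\le4(j+\xi_2)$. With $\xi=\max(\xi_1,\xi_2)$, adding the inequalities (10) yields
$$4\boldsymbol\sigma^\top\mathbf u_\theta-\mathcal E_S(\theta)\le1+576r(40j+4\xi)+32(j+\xi)\le\gamma(j+\xi).$$
Since $j\le\varphi(d_S(\mu))$, the claim follows. □

### 4.3 Bound on $\Gamma$

We now symmetrize while keeping the negative quadratic terms, as in the offset Rademacher method of Liang et al. (2015). The expressions maximized below are continuous in $(g,\mu)$, which ranges over a separable space, so their suprema are measurable.

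**Proposition 4.** *In either case, with probability at least $1-\delta$,*
$$\Gamma\le\frac{2\gamma M^2}m\Big(\varphi(\hat d+\bar d)+\log\frac{10}\delta\Big).$$

*Proof.* Dividing the labels by $M$ divides $h$ and $h^*$ by $M$ and leaves the weights unchanged, so we take $M=1$. Let $\ell_\theta(x,y)=(h_\theta(x)-y)^2-(h^*(x)-y)^2$. For $T=(S,S')$, define
$$U=\sup_{\theta\in\Theta}\Big[2\sum_i\big(\ell_\theta(z_i')-\ell_\theta(z_i)\big)-\mathcal E_S(\theta)-\mathcal E_{S'}(\theta)-2\gamma\varphi(d_T(\mu))\Big].$$
Evaluate the bracket at $\hat\theta$ and average over $S'$. The first term gives $2m\Gamma$. By (5), $\mathcal E_S(\hat\theta)+\mathbb E_{S'}\mathcal E_{S'}(\hat\theta)\le m\Gamma$. By (2) and concavity, $\mathbb E_{S'}\varphi(d_T(\hat\mu))\le\varphi(\hat d+\bar d)$. Therefore
$$m\Gamma\le2\gamma\varphi(\hat d+\bar d)+\mathbb E_{S'}U .$$
By the inequalities of Jensen and Markov, it suffices to show that $\mathbb Ee^{U/(2\gamma)}\le10$.

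Both $\mathcal E_S+\mathcal E_{S'}$ and $d_T$ are invariant under the exchange of $z_i$ and $z_i'$. We can thus insert signs $\sigma_i$ in the sum without changing the law of $U$. Using $2\varphi(d_T)\ge\varphi(d_S)+\varphi(d_{S'})$, splitting the supremum in two and applying the Cauchy-Schwarz inequality gives
$$\mathbb Ee^{U/(2\gamma)}\le\mathbb E\exp\Big(\frac1\gamma\sup_{\theta\in\Theta}\Big[2\sum_i\sigma_i\ell_\theta(z_i)-\mathcal E_S(\theta)-\gamma\varphi(d_S(\mu))\Big]\Big).\tag{11}$$

We use the contraction principle of Ledoux and Talagrand (1991) in the following form. If $\chi$ is $1$-Lipschitz with $\chi(0)=0$, then for any families of reals $(a_\theta)$ and $(s_\theta)$,
$$\mathbb E\exp\sup_\theta\,(a_\theta+\sigma_i\chi(s_\theta))\le\mathbb E\exp\sup_\theta\,(a_\theta+\sigma_is_\theta).$$
To verify it, take any $\theta,\theta'$. The maximum and the sum of the two numbers $a_\theta+\chi(s_\theta)$ and $a_{\theta'}-\chi(s_{\theta'})$ are at most the maximum and the sum of the two numbers $\sup(a+s)$ and $\sup(a-s)$. This suffices, since the exponential is convex and increasing.

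Let $\rho_i=y_i-h^*(x_i)\in[-1,1]$. On $\Theta$ we have $\ell_\theta(z_i)=\chi_i(u_\theta(x_i))$, where $\chi_i(s)=\min\{(s-\rho_i)^2,1\}-\rho_i^2$ is $2$-Lipschitz and vanishes at $0$. Applying contraction to one coordinate at a time, we can replace $2\sum_i\sigma_i\ell_\theta(z_i)$ by $4\boldsymbol\sigma^\top\mathbf u_\theta$ in (11). By Proposition 3, the result is at most $10$. □

In case (a), the quantity $\bar d$ can be eliminated. The proof, in Appendix C, is a second application of Lemma 1.

**Proposition 5.** *With probability at least $1-\delta$, for all $\mu\in\mathbb R_+^p$,*
$$\bar d(\mu)\le6\big(d_S(\mu)+p\log8+\log\tfrac1\delta\big).$$

We can now state the main result.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let the base kernels be arbitrary, and assume that the hypothesis $h$ returned by LKRR is $M$-bounded. Let $\delta\in(0,1)$ and $t=\log\frac3\delta$, and define $\varepsilon$ in either of two ways:*

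*(a) for any compact convex set $\mathcal M\subset\mathbb R_+^p$,*
$$\varepsilon=CM^2\,\frac{\hat d+p+t}{m};$$

*(b) for $\mathcal M=\mathcal M_q$ with $1<q<\infty$, $r=q/(q-1)$ and $\psi$ as in (8),*
$$\varepsilon=CrM^2\,\frac{\psi(\hat d+\bar d)+t}{m}.$$

*Then, with probability at least $1-\delta$,*
$$R(h)\le\widehat R(h)+M\sqrt{\frac{2\widehat R(h)\,t}m}+\varepsilon .$$
*On the same event, $0\le\Gamma\le\varepsilon$, and $R(h)\le R(h')+\lambda_0\|h'\|^2_{K_\mu}+\varepsilon$ for every $\mu\in\mathcal M$ and every $M$-bounded $h'$ in the Hilbert space of $K_\mu$.*

*Proof.* Apply Propositions 4 and 5, each with $\delta/3$. Since $t\ge1$, they give $\Gamma\le\varepsilon/3$ for $C$ large enough. The last sentence of the theorem then follows from (5).

Let $\eta=M\sqrt{2t/m}$. The loss of $h^*$ lies in $[0,M^2]$. By the multiplicative Chernoff bound, $R(h^*)\le\widehat R(h^*)+\eta\sqrt{R(h^*)}$ with probability at least $1-\delta/3$. This implies
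$$R(h^*)-\widehat R(h^*)\le\eta\,\widehat R(h^*)^{1/2}+\eta^2 .$$
By the triangle inequality and (5), $\widehat R(h^*)^{1/2}\le\widehat R(h)^{1/2}+\Gamma^{1/2}$. Hence
$$R(h)-\widehat R(h)\le\eta\,\widehat R(h)^{1/2}+\Gamma+\eta\,\Gamma^{1/2}+\eta^2\le\eta\,\widehat R(h)^{1/2}+\tfrac32(\Gamma+\eta^2),$$
and $\eta^2\le\varepsilon/3$ when $C\ge6$. □

For $q=2$ and $d\le2N$, we have $\psi(d)\le2(d+N)\le6N$. Moreover, $\hat d\le N$ and $\mathbb E[R(h)-\widehat R(h)]=\mathbb E\Gamma$. Integrating the tail of $\Gamma$ gives the following worst-case form of the theorem.

**Corollary 1.** *With $L_2$ regularization, Theorem 2 holds with $\varepsilon=C'M^2(N+t)/m$ for every $p$, and*
$$\mathbb E[R(h)-\widehat R(h)]\le C'M^2(N+1)/m .$$
*For any compact convex $\mathcal M$, $\mathbb E[R(h)-\widehat R(h)]\le C'M^2(N+p)/m$. Here $C'$ is a universal constant.*

## 5 Lower Bounds

In this section we show that neither of the terms $N/m$ and $p/m$ in Corollary 1 can be improved in general. The rate $p/m$ in the range $p\le\sqrt m$ is familiar from convex aggregation (Tsybakov, 2003). Here we establish it for the generalization gap of LKRR.

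**Theorem 3.** *(i) For all integers $1\le N\le m$ and every $q\geq1$, there is an instance with $\mathcal M=\mathcal M_q$, $\kappa/\lambda_0=N$ and $M=2$ for which*
$$\mathbb E[R(h)-\widehat R(h)]\ge \frac N{3m}.$$

*(ii) For all $2\le p\le\sqrt m$, there is an instance with $p$ orthogonal base kernels, $\mathcal M=\mathcal M_1$, $N=1$ and $M=2$ for which*
$$\mathbb E[R(h)-\widehat R(h)]\ge \frac p{150\,m}.$$

*Proof.* (i) Let $x$ be uniform on $\{1,\dots,N\}$ and let $y$ be an independent random sign. Take $p=1$, $K_1(x,x')=\frac12 1_{x=x'}$, $\mu_0=\Lambda=1$ and $\lambda_0=1/N$. Then $h$ is the KRR hypothesis for the kernel $1_{x=x'}$, and $|h|\le1$.

Let $\mathbf H$ be the corresponding smoother. We have $R(h)\ge1$ and $\widehat R(h)\le\mathbf y^\top(\mathbf I-\mathbf H)\mathbf y/m$, so the expected gap is at least $\mathbb E H_{11}$. Now $H_{11}=1/(m_1+m/N)$, where $m_1$ is the number of sample inputs equal to $x_1$. By Jensen's inequality, $\mathbb EH_{11}\ge1/(1+2m/N)\ge N/(3m)$.

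(ii) Let $x$ be uniform on $\{0,1\}^p$ and let $y=1$. Take $K_k(x,x')=x_kx_k'/(2p)$, $\mu_0=\mathbf 1$, $\Lambda=p$ and $\lambda_0=1$, so that $N=1$. Hypotheses have the form $x\mapsto w^\top x$, with penalty
$$\omega(w)=\min_{\mu\in\mathcal M_1}2p\sum_k\frac{w_k^2}{\mu_k}\ \ge\ \|w\|_1^2 .$$
The inequality follows from the Cauchy-Schwarz inequality and $\|\mu\|_1\le2p$. Equality holds whenever all $w_k\ge\|w\|_1/(2p)>0$, by taking $\mu=2pw/\|w\|_1$. Comparison with $w=0$ shows that the output satisfies $\|w\|_1\le1$, so we can take $M=2$.

View $F=R+\omega$ and $\widehat F=\widehat R+\omega$ as functions of $w$. With $s=\sum_kw_k$,
$$F(w)\ge(1-s/2)^2+s^2/(4p)+s^2,$$
with equality for constant positive $w$. Thus $F$ is minimized at $w^*=(s^*/p)\mathbf 1$, where $s^*=2p/(5p+1)\in[\frac13,\frac25]$. Since the output minimizes $\widehat F$, for any $w$ depending on the sample,
$$\mathbb E[R(h)-\widehat R(h)]\ge F(w^*)-\mathbb E\widehat F(w)=\mathbb E[\widehat F(w^*)-\widehat F(w)].$$

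Let $n=\lfloor p/2\rfloor$ and $\epsilon=1/(10\sqrt m)\le s^*/(2p)$. Let $\rho_i=1-w^{*\top}x_i\ge\frac35$. For $j\le n$, set $\zeta_{ij}=x_{i,2j-1}-x_{i,2j}$ and $\eta_j=\operatorname{sign}(\sum_i\rho_i\zeta_{ij})$. Obtain $w$ from $w^*$ by adding $\epsilon\eta_j$ to coordinate $2j-1$ and subtracting it from coordinate $2j$, for each $j$. Then $\omega(w)=\omega(w^*)$, and
$$\widehat F(w^*)-\widehat F(w)=\frac{2\epsilon}m\sum_j\Big|\sum_i\rho_i\zeta_{ij}\Big|-\frac{\epsilon^2}m\sum_i\Big(\sum_j\eta_j\zeta_{ij}\Big)^2 .$$

Condition on all the sums $x_{i,2j-1}+x_{i,2j}$ and on any unpaired coordinate. This fixes $\rho_i$ and $|\zeta_{ij}|$, and leaves the signs of the non-zero $\zeta_{ij}$ independent and uniform. By Khintchine's inequality with constant $1/\sqrt2$,
$$\mathbb E\Big|\sum_i\rho_i\zeta_{ij}\Big|\ge\frac3{5\sqrt2}\,\mathbb E\frac{\sum_i|\zeta_{ij}|}{\sqrt m}\ge\frac{\sqrt m}5 .$$
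Let $c_{ij}$ be the conditional mean of $\eta_j\zeta_{ij}$. By Bessel's inequality, $\sum_ic_{ij}^2\le1$. Distinct columns $j$ are conditionally independent, so the conditional mean of $\sum_i(\sum_j\eta_j\zeta_{ij})^2$ is at most
$$mn+\sum_{j\ne l}\sum_ic_{ij}c_{il}\le mn+n^2\le2mn .$$
The expected gap is therefore at least $n\big(\frac{2\epsilon}{5\sqrt m}-2\epsilon^2\big)=\frac n{50m}\ge\frac p{150m}$. □

Keep the distribution and the kernels of part (ii), but use $L_2$ regularization with $\Lambda=\sqrt p$. Then $\|\mu\|_1\le2p$ still holds, so again $N=1$ and $M=2$. By Corollary 1, the expected gap is $O(1/m)$, against $\Theta(p/m)$ with $L_1$ regularization.

## 6 Conclusion

For ridge regression, learning a combination of $p$ arbitrary kernels from a convex set of weights adds $O(p/m)$ to the effective dimension bound of the kernel that is selected. This term is necessary with $L_1$ regularization. With $L_2$ regularization it can be traded for a logarithmic factor on the effective dimension, and the worst-case gap is of the same order as for a fixed kernel. We do not know whether that logarithmic factor is necessary when the effective dimension is much smaller than $N$.

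## A Proof of Proposition 2

*Proof.* Let $\beta_k=\operatorname{Tr}\mathbf A_k$. Indices with $\beta_k=0$ have $\tau_k=0$ and are ignored. If all $\beta_k$ vanish, there is nothing to prove. Let $\nu=\mu_0+a\in\mathcal M_q$ with $d=d_S(\nu)>0$, and let $\pi=\tau(\nu)/d$. We use two choices of $b$, neither of which depends on $\nu$.

For the first, let $\bar\mu_k=\mu_{0k}+\Lambda(\beta_k/\|\beta\|_r)^{r-1}$. Then $\bar\mu\in\mathcal M_q$ and
$$\Lambda\|\beta\|_r\le\bar\mu^\top\beta=\operatorname{Tr}\mathbf K_{\bar\mu}/\lambda\le N .$$
Take $b_k=\bar\mu_k\beta_k/\bar\mu^\top\beta$. Since $\tau_k(\nu)\le\nu_k\beta_k$, we have $\pi_k/b_k\le(N/d)(1+a_k/\bar\mu_k)$. Since $(r-1)(q-1)=1$, we have $\bar\mu_k^{q-1}\ge\Lambda^{q-1}\beta_k/\|\beta\|_r$, and thus
$$\sum_kb_k\Big(\frac{a_k}{\bar\mu_k}\Big)^q=\frac1{\bar\mu^\top\beta}\sum_k\frac{a_k^q\beta_k}{\bar\mu_k^{q-1}}\le\frac{\Lambda\|\beta\|_r}{\bar\mu^\top\beta}\le1 .$$
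By the inequalities of Jensen and Minkowski,
$$\mathrm{KL}(\pi\|b)\le\frac1{q-1}\log\sum_kb_k\Big(\frac{\pi_k}{b_k}\Big)^q\le r\log\frac{2N}d\le2r\log\Big(e+\frac Nd\Big).$$

The second choice is needed only when $\Lambda_0<\infty$. Take $b=\tau(\mu_0)/d_S(\mu_0)$. From $\mu_0\le\nu\le(1+\Lambda_0)\mu_0$ we get $\tau_k(\nu)\le(1+\Lambda_0)\tau_k(\mu_0)$ and $d\ge d_S(\mu_0)$. Thus $\mathrm{KL}(\pi\|b)\le\log(1+\Lambda_0)$.

Apply Proposition 1 with each choice, and let $\xi$ be the larger of the resulting variables. Then $\mathbb Ee^\xi\le8$ and
$$\tfrac14\boldsymbol\sigma^\top\mathbf H_\nu\boldsymbol\sigma\le3d+2\psi(d)+\xi\le5\psi(d)+\xi .\qquad\square$$

## B Proof of Lemma 2

*Proof.* Write $\mu=\mu_0+a$ and $\mu'=\mu_0+a'$, and let $c_k=((a_k^q+a_k'^q)/2)^{1/q}$. Then $\mu_0+c\in\mathcal M_q$. For real $s$ and $e$,
$$\Big(\frac{|s+e|^q+|s-e|^q}2\Big)^{2/q}\ge s^2+(\min\{q,2\}-1)\,e^2\ge s^2+\frac{e^2}r .$$
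For $q\le2$ this is the two-point inequality (Bonami, 1970; Beckner, 1975), and for $q\ge2$ it follows from the monotonicity of power means. Apply it with $s=(a_k+a_k')/2$ and $e=(a_k-a_k')/2$, so that $|e|\le s$. Since $\sqrt{1+x}\ge1+x/3$ on $[0,1]$,
$$c_k\ge\frac{a_k+a_k'}2+\frac{(a_k-a_k')^2}{6r(a_k+a_k')}\ge\frac{a_k+a_k'}2+\frac{(\mu_k-\mu_k')^2}{6r(\mu_k+\mu_k')} .$$
Multiplying by $v_k$ and summing gives
$$0\le\Delta(\mu_0+c)\le\frac{\Delta(\mu)+\Delta(\mu')}2-\frac1{6r}\sum_k\frac{(\mu_k-\mu_k')^2}{\mu_k+\mu_k'}v_k .\qquad\square$$

## C Proof of Proposition 5

*Proof.* Generate $(S,S')$ by drawing a sequence $T$ of $m$ pairs of points and assigning one point of each pair to $S$ uniformly at random. Let $I$ be the set of positions assigned to $S$. Condition on $T$, and apply Lemma 1 to the $2m\times2m$ matrices $\mathbf K_k(T)/\lambda$.

By (4) with $\mathbf z$ a coordinate vector, adding points to a sample can only decrease a diagonal entry of its smoother. Hence $d_S(\mu)\ge\sum_{i\in I}(\mathbf H_\mu)_{ii}$. By (2), $d_{S'}(\mu)\le\operatorname{Tr}\mathbf H_\mu$. Both bounds are linear in $\mathbf H_\mu$, so
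$$Y:=\sup_{\mu\ge0}\Big[\frac{d_{S'}(\mu)}6-d_S(\mu)\Big]\le\max_{n\in\mathcal N}\Big[\frac{|n|}6-\sum_{i\in I}(\mathbf G_n)_{ii}\Big].$$
The diagonal entries of $\mathbf G_n$ lie in $[0,1]$, where $e^{-x}\le1-(1-1/e)x$, and they sum to $|n|$. Since the assignments are independent,
$$\mathbb E_I\exp\Big(-\sum_{i\in I}(\mathbf G_n)_{ii}\Big)\le e^{-(1-1/e)|n|/2}\le e^{-0.31|n|}.$$
It follows that
$$\mathbb Ee^Y\le\sum_{n\in\mathbb N^p}e^{-0.14|n|}=(1-e^{-0.14})^{-p}\le8^p .$$
By Jensen's inequality over $S'$, $\mathbb E\exp\sup_\mu[\bar d(\mu)/6-d_S(\mu)]\le8^p$. Markov's inequality completes the proof. □
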